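# On the Rank Threshold for Noise-Agnostic Error-in-Variables Regression with Bounded Covariates and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

Agarwal, Shah and Shen showed that principal component regression recovers the minimum-norm parameter without knowing the noise covariance, provided the covariates are bounded and low rank and the noise is weakly correlated. We determine how far the last condition can be relaxed when the noise is i.i.d. Gaussian across samples, with unknown covariance and coordinate variances at most one.

Suppose the $n\times p$ design has $p\ge n$, entries in $[-1,1]$, rank $r$, and nonzero squared singular values at least $\alpha np/r$, for a fixed $\alpha\in(0,1)$. Let each entry be observed with a fixed known probability. If the noise correlations are unrestricted, there is a sharp threshold at
$$r_*=\frac{2\alpha}{1-\alpha}\,\frac{\log n}{\log\log n}.$$
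For $r\sim ar_*$ with $0<a<1$, the normalized minimax risk over $\|\beta^*\|_2\le p^{-1/2}$ is $n^{-1+a+o(1)}$. For $(1+c)r_*\le r=o(n^{1/4})$, no estimator is uniformly consistent. We also find the exact threshold when the noise covariance is bounded by a fixed multiple of the signal level. The estimator attaining these rates is not polynomial time.

## 1. Introduction

In error-in-variables regression one observes
$$y_i=\langle x_i,\beta^*\rangle+\varepsilon_i,\qquad z_i=(x_i+w_i)\circ\pi_i,\qquad i\le n. \tag{1}$$
The covariates $x_i\in\mathbb R^p$ are latent, $w_i$ is measurement noise, and $\pi_i$ is a binary mask.

Agarwal, Shah and Shen [1] assume that $X=[x_i^T]$ has bounded entries, rank $r$, and a balanced spectrum. They show that principal component regression (PCR) estimates the minimum-norm parameter although it never uses the noise covariance $\Sigma$. Their constants depend on $\|\Sigma\|_2$, and the guarantee is empty once $n\|\Sigma\|_2$ is comparable to $s_r(X)^2$. This happens, for example, when all measurements share a common shock.

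We ask two questions. (1) Can any estimator tolerate an unknown noise covariance of that size? (2) If so, what limits its accuracy?

**1.1. Contributions.** For Gaussian noise, both answers come from the boundedness of the covariates. A bounded variable with substantial variance cannot be Gaussian, so it can be told apart from the noise. As the rank grows, however, one factor can have a range of many standard deviations and imitate the noise closely.

To quantify this, suppose that $s_r(X)\ge s$ and $\|\Sigma\|_2\le\gamma^2$, and put
$$A=\frac{np}{s^2},\qquad D=A-r+1,\qquad \nu=\frac{n\gamma^2}{s^2},\qquad \psi(\nu)=\frac{\eta}{2\tanh\eta}\quad\text{where }\cosh\eta=1+\nu. \tag{2}$$
A standardized row has squared length at most $A$. Any $r-1$ factors use at least $r-1$ of this on average, which leaves $D$ for the remaining factor.

We show that the normalized minimax risk is
$$n^{o(1)}\left(\frac1n+\min\Big\{\nu^2,\ 1,\ \frac{e^{\psi(\nu)D}}{n}\Big\}\right). \tag{3}$$
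This holds for $D\ge2$, $A\le\log^2n$, $\nu\le D/2$ and $p\ge\log^9n$. Missing entries are allowed if $p\ge n$ and the observation probability is known and at least $1/\log n$ (Corollary 4.1). The lower bound also covers polynomially large ranks (Theorem 4.1).

PCR attains the term $\nu^2$. Formula (3) says that this term can be beaten when the sample size is exponentially large in $D$, and it gives the exact exponent. For balanced spectra we obtain sharp rank thresholds for estimation (Corollary 4.2) and, at fixed $\nu$, for predicting one test response (Corollary 4.3).

**1.2. Key comparisons.**

*Assumptions.* Our conditions on the design are those of [1]. It is deterministic, and we impose no independence or cumulant condition on its factors. Our noise is Gaussian and identically distributed, whereas [1] allows subgaussian noise. The lower bound therefore applies to the model of [1], with subgaussian norm of order $\gamma$. The upper bound uses Gaussianity.

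A revised version of [1] proves a constant lower bound when the signal-to-noise ratio $s_r(X)/(\sqrt n+\sqrt p)$ is bounded. That ratio diverges in our threshold results, so the obstruction here is a different one.

*Algorithms.* The corrected Lasso [12] requires $\Sigma$ or an estimate of it. Guarantees for PCR [1, 2, 4] require the signal eigenvalues to dominate those of the noise. Our estimator instead regresses on $r$ nonlinear instruments constructed from the noisy covariates.

**1.3. Related literature.** Identification through non-Gaussianity goes back to Geary [10] and Reiersøl [17]. Root-$n$ estimators for a fixed non-Gaussian design in fixed dimension appear in [3, 9]. The integration-by-parts identity behind our instruments is the one introduced for non-Gaussian component analysis by Blanchard et al. [5].

Gauss–Hermite quadrature is a standard way to imitate a Gaussian [6, 13, 16, 19]. It is used in [7] to show that high cumulant orders are needed to identify a mixing subspace under unknown covariance. Polyanskiy and Wu [15] proved that the best approximation of a Gaussian by a noisy bounded variable has error exponentially small in the squared amplitude. Their upper and lower exponents differ. We need matching exponents, and derive the required scalar estimates in Appendix A.

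To our knowledge, neither the rate (3) nor the rank thresholds have appeared before. Table 1 summarizes the comparison.

**Table 1.** *Approaches to error-in-variables regression.*

| Literature | Design | Noise covariance | Type of result |
|---|---|---|---|
| [12] | restricted eigenvalues, sparse $\beta^*$ | known or estimated | finite-sample upper bounds |
| [3, 9] | fixed non-Gaussian law, fixed $p$ | unknown | pointwise root-$n$ theory |
| [1] | bounded, low rank | unknown, $\gamma$ constant | upper bounds for PCR |
| This work | bounded, low rank | unknown, Gaussian noise, $\gamma^2$ up to $p$ | minimax exponent and rank threshold |

**1.4. Organization.** Section 2 specifies the model, Section 3 the estimator, and Section 4 the results. Sections 5 and 6 prove the lower and upper bounds. Section 7 concludes, and Appendix A contains the estimates for Hermite polynomials.

**1.5. Notation.** Write $\ell=\log n$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Let $\phi_v$ be the $\mathcal N(0,v)$ density, $\phi=\phi_1$, and $\Gamma f=\int f\phi$. The variable $N$ is standard normal. Let $H_j$ be the Hermite polynomials, orthonormal under $\phi$. We write $\mu(f)=\int f\,d\mu$ and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

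## 2. Problem Setup

**2.1. Observation model.** We observe (1). The entries of the masks are independent Bernoulli variables with mean $\rho$. All masks and noise terms are mutually independent.

**2.2. Modeling assumptions.** Fix $r$, $s$ and $\gamma$ with $A\ge r$ and $0<\gamma^2\le p$.

**Assumption 2.1** (Design). $\|X\|_{\max}\le1$, $\operatorname{rank}(X)=r$, and $s_r(X)\ge s$.

**Assumption 2.2** (Parameter). $\beta^*\in\operatorname{rowspan}(X)$ and $\|\beta^*\|_2\le p^{-1/2}$.

**Assumption 2.3** (Noise). $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ and $w_i\sim\mathcal N(0,\Sigma)$, where $\sigma$ and $\Sigma$ are unknown and satisfy $\sigma\le1$, $\max_j\Sigma_{jj}\le1$ and $\|\Sigma\|_2\le\gamma^2$.

Assumption 2.2 ensures that $\|\beta^*\|_1\le1$, so expected responses lie in $[-1,1]$. Taking $\gamma^2=p$ leaves the noise correlations unrestricted.

**2.3. Goals.** We study
$$\mathcal R=\inf_{\hat\beta}\ \sup\ p\,\mathbb E\|\hat\beta-\beta^*\|_2^2,$$
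where the supremum is over Assumptions 2.1–2.3. The zero estimator gives $\mathcal R\le1$.

We will use that $\psi$ is increasing and that
$$\tfrac12\max\{1,\log(1+\nu)\}\le\psi(\nu)\le\tfrac12+\tfrac\nu3,\qquad \psi(a\nu)\ge a\psi(\nu)\quad(0<a\le1). \tag{4}$$
The first pair of bounds follows from $\max\{1,\eta\}\le\eta\coth\eta\le1+\eta^2/3$ and $\log(1+\nu)\le\eta\le\sqrt{2\nu}$. The remaining claims follow from $0\le d\log\psi/d\log\nu\le\tanh(\eta/2)/\eta\le1$. Also, $\psi(\nu)=\frac12\log\nu+O(1)$ as $\nu\to\infty$.

## 3. Regression on Nonlinear Instruments

**3.1. A test function.** For a noise level $\nu>0$, let $\lambda=(1+\nu)^{-1/2}$ and $t=\tanh\eta$, and define
$$Tf(x)=\mathbb Ef\big(\lambda x+\sqrt{1-\lambda^2}\,N\big).$$

**Lemma 3.1.** *For every $D\ge1$ and $\nu>0$ there are $\kappa\in(0,1)$ and a smooth even function $f$ with the following properties.*

1. $\kappa^{-2}\le\exp\{\psi(\nu)(D+C\sqrt D)\}$.
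2. *The function $g=Tf$ satisfies $g\ge0$, $\Gamma g=1$ and $\Gamma(x^2g)\ge D+2$.*
3. *For $0\le j\le4$,*
$$|f^{(j)}(x)|\le(CD/t)^C(1+|x|)^j\,\kappa^{-1}\min\{e^{x^2/4},\kappa^{-1}\}.$$

Appendix A.2 constructs $f$ explicitly.

**3.2. Parameter estimation.** The estimator uses $r,s,\gamma,\rho$. Apply Lemma 3.1 with $D$ from (2) and noise level
$$\bar\nu=(1+4\ell^{-2})(\nu\vee\ell^{-2}).$$
If $\kappa^2<1/n$, return zero. Otherwise define
$$M(x)=\frac1{1+\kappa^{-2}e^{-x^2/2}},\qquad \mathcal F=\{M\}\cup\{\kappa^2x^if^{(j)}:i,j\ge0,\ i+j\le2\}.$$
For $F\in\mathcal F$, let $JF(x)=\phi(x)^{-1}\int_x^\infty(F-\Gamma F)\phi$. This function solves Stein's equation
$$x\,JF-(JF)'=F-\Gamma F. \tag{5}$$

*Step 1: rescaling.* Put $c_n^2=(1+\ell^{-2})n/s^2$ and $\xi_i=(c_nz_i/\rho,\,N_i)\in\mathbb R^{p+1}$. Here the $N_i$ are auxiliary independent standard normal variables.

*Step 2: pilot sample.* Draw $\lceil\ell^{22}\rceil$ indices uniformly with replacement. Let $\mathcal E$ be the span of the corresponding $\xi_i$ and the last coordinate vector $e_{p+1}$. Write $\widehat{\mathbb E}$ for the average over the indices that were not drawn.

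*Step 3: instruments.* Take a minimal $n^{-2}$-net of the ball of radius 2 in $\mathcal E$. The dictionary consists of the functions
$$\Phi(\xi)=\langle\xi,h'\rangle^a\,JF(\langle\xi,h\rangle),\qquad a\in\{0,1,2\},\quad F\in\mathcal F, \tag{6}$$
with $h,h'$ in the net. For each of them compute
$$\widehat V_h=\widehat{\mathbb E}M(\langle\xi,h\rangle),\qquad
\binom{\hat b_\Phi}{\hat d_\Phi}=\widehat{\mathbb E}\left[\binom{\xi}{y}\Big(\Phi(\xi)-\langle\xi,\widehat{\mathbb E}\nabla\Phi\rangle\Big)\right]. \tag{7}$$

*Step 4: regression.* Select $r$ dictionary elements to maximize $s_r(\widehat{\mathbf B})$, where $\widehat{\mathbf B}$ has rows $\hat b_\Phi^T/\widehat V_h^{1/2}$. Let $\hat{\mathbf d}$ have the corresponding entries $\hat d_\Phi/\widehat V_h^{1/2}$, and set $\hat\theta=\widehat{\mathbf B}^\dagger\hat{\mathbf d}$. Obtain $\hat\beta$ by deleting the last coordinate of $c_n\hat\theta$ and projecting onto the ball of radius $p^{-1/2}$.

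**3.3. Out-of-sample prediction.** Given a noisy test covariate $z'$, predict $\langle z',\hat\beta\rangle/\rho$.

## 4. Main Results

**4.1. Parameter estimation.** We begin with the lower bound.

**Theorem 4.1.** *Suppose $D\ge2$, $A^4\le c(n\wedge p)$ and $\nu\le D/2$. For every $\rho\in(0,1]$ and $\vartheta\in(0,1/2]$,*
$$\mathcal R\ge\frac cn+c\,\vartheta^4\min\left\{\nu^2,\ 1,\ \frac1n\exp\Big(\psi(\nu)\big[(1-\vartheta)D-C\sqrt D\big]\Big)\right\}.$$

Let $\hat\beta_{\rm pcr}$ denote rank-$r$ PCR applied to $Z/\rho$, projected onto the ball of radius $p^{-1/2}$.

**Theorem 4.2.** *Let Assumptions 2.1–2.3 hold, with $n\ge C$ and $A\le\ell^2$. Suppose either that $\rho=1$, or that $p\ge n$ and $\rho\ge1/\ell$ is known. Then*
$$p\,\mathbb E\|\hat\beta_{\rm pcr}-\beta^*\|_2^2\le\ell^C\Big(\frac1n+\nu^2\Big), \tag{8}$$
$$p\,\mathbb E\|\hat\beta-\beta^*\|_2^2\le\frac{\ell^C}n\exp\Big(\psi(\nu)\big[D+C\sqrt D\big]\Big). \tag{9}$$

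The bound (8) is a routine perturbation estimate, and its bias term is real. For instance, let $\rho=1$, let every entry of $X$ equal $A^{-1/2}$, and take $\Sigma=(\nu/A)\mathbf1\mathbf1^T$ and $\beta^*=\mathbf1/p$. For fixed $\nu\le A$, PCR shrinks $\beta^*$ by the limiting factor $1/(1+\nu)$. The estimator in (9) has risk $\ell^C/n$ on the same example.

**Corollary 4.1.** *Under the conditions of Theorem 4.2, suppose also that $D\ge2$, $\nu\le D/2$ and $p\ge\ell^9$. Then $\mathcal R$ is given by (3), with $o(1)$ uniform as $n\to\infty$.*

*Proof.* Take $\vartheta=1/\ell$, and note that $\psi(\nu)=O(\log\ell)$. If $\psi D\le2\ell$, then $\vartheta\psi D+\psi\sqrt D=o(\ell)$, and the two theorems match. If $\psi D>2\ell$, then $D\to\infty$. The third entry of the minimum then exceeds one in both (3) and Theorem 4.1, so (8) and $\mathcal R\le1$ give the matching upper bound. ∎

We now specialize to the scaling of singular values used in [1].

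**Assumption 4.1** (Balanced spectrum). $s^2=\alpha np/r$ for a fixed $\alpha\in(0,1)$.

**Corollary 4.2.** *Let Assumption 4.1 hold, with $p\ge n$, $\rho$ fixed and known, $r\to\infty$ and $r=o(n^{1/4})$. Consider either of the following cases.*

*(i) $\gamma^2=\nu\alpha p/r$ for a fixed $\nu>0$, and $r_*=\dfrac{\alpha}{1-\alpha}\dfrac{\log n}{\psi(\nu)}$.*

*(ii) $\gamma^2=p$, and $r_*=\dfrac{2\alpha}{1-\alpha}\dfrac{\log n}{\log\log n}$.*

*If $r/r_*\to a<1$, then $\mathcal R=n^{-1+a+o(1)}$. If $\liminf r/r_*>1$, then $\liminf\mathcal R>0$.*

*Proof.* Here $D=(1-\alpha)r/\alpha+1$. In case (i), use Corollary 4.1 below the threshold. Above it, use Theorem 4.1 with a small fixed $\vartheta$.

In case (ii), apply (9) with $\nu=A$, and apply Theorem 4.1 to the smaller class with $\nu=D/2$. Both choices give $\psi(\nu)D=(1+o(1))\frac{1-\alpha}{2\alpha}r\log r$. The same choices of $\vartheta$ finish the proof. ∎

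Corollary 4.1 also covers constant $\gamma$, the regime of [1]. Under Assumption 4.1, take $\rho=1$, $p\ge\ell^9$ and $r\sim\frac{2a\alpha}{1-\alpha}\log n$ with $a>0$. Then
$$\mathcal R=n^{o(1)}\big(n^{-1}+\min\{p^{-2},n^{a-1}\}\big).$$
In this regime the bound (8) can be improved by a power of $n$ exactly when $n^{1-a}$ exceeds $p^2$ by a power of $n$.

**4.2. Out-of-sample prediction error.** Consider one test covariate $x'$ with $\|x'\|_\infty\le1$ and $x'\in\operatorname{rowspan}(X)$, which is the subspace inclusion condition of [1]. It is observed with the same noise and mask distribution as the training covariates.

**Corollary 4.3.** *In case (i) of Corollary 4.2, the minimax mean squared error for $\langle x',\beta^*\rangle$ tends to zero if $r/r_*\to a<1$. It is bounded away from zero if $\liminf r/r_*>1$.*

*Proof.* The covariance of $z'/\rho$ is at most $(\gamma^2+2/\rho)I$. The predictor of Section 3.3 therefore has error at most $p\,\mathbb E\|\hat\beta-\beta^*\|_2^2+(\gamma^2+2/\rho)/p$, which vanishes below the threshold. The lower bound is proved along with Theorem 4.1 in Section 5. ∎

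## 5. Proof of Theorem 4.1

We make one factor nearly Gaussian and move variance between that factor and the noise. We may reveal the unmasked data, since the masks can be simulated.

*The design.* Form $r-1$ disjoint blocks of $q=\lceil(1+\frac1{4A})p/A\rceil$ columns each. Let block 0 contain the remaining $p_0$ columns. Then
$$D_0:=\frac{Ap_0}p\ge A-(r-1)\Big(1+\frac1{4A}+\frac Ap\Big)\ge D-\frac12 .$$
Let $v_0,\dots,v_{r-1}$ be the normalized indicator vectors of the blocks, and set
$$x_i=\sqrt{p/A}\,\sum_{j=0}^{r-1}U_{ij}v_j .$$
All $U_{ij}$ are independent. For $j\ge1$ they are uniform on $\{\pm\sqrt{Aq/p}\}$. For $j=0$ we take $U_{i0}=\tau G_i$, where $G_i$ has a symmetric law $\mu$. We will arrange that
$$\tau^2G_i^2\le D_0\quad\text{almost surely},\qquad \tau^2\mu(x^2)\ge1+\frac1{4A}. \tag{10}$$

Under (10), $\|X\|_{\max}\le1$ and $\|U_i\|_2^2\le A$. The matrix $n^{-1}\sum_iU_iU_i^T$ has mean at least $(1+\frac1{4A})I$. Its expected squared Frobenius deviation is at most $A^2/n$. Hence it is at least $I$ with probability at least $1-16A^4/n\ge9/10$. On this event Assumption 2.1 holds and $v_0\in\operatorname{rowspan}(X)$.

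*The term $1/n$.* Random signs $G_i$ and $\tau^2=3/2$ satisfy (10), so an admissible design exists. Fix one, and take $\Sigma=0$, $\sigma=1$ and $\beta^*=\pm v_0/(2\sqrt{np})$. The two mean response vectors are at distance at most one. Le Cam's two-point bound gives $\mathcal R\ge c/n$.

After enlarging $C$, this proves the theorem for bounded $D$. From now on, $D$ exceeds a large absolute constant.

*Key lemma.* For $a\in\mathbb R^2$ with $\|a\|_2<1$, let $P_a$ be the law of $aG+W$, where $G\sim\mu$ and $W\sim\mathcal N(0,I-aa^T)$ are independent.

**Lemma 5.1.** *For every $B\ge C$ and $\nu>0$ there is a symmetric law $\mu$ on $[-\sqrt B,\sqrt B]$, with $\mu(x^2)\ge1-1/B$, such that*
$$d_H^2(P_a,P_{a'})\le e^{-\psi(\nu)(B-C\sqrt B)}\|a-a'\|_2^2$$
*whenever $\|a\|_2^2,\|a'\|_2^2\le1/(1+\nu)$.*

*Completing the proof of Theorem 4.1.* Take $\mu$ from Lemma 5.1 with parameters
$$B=(1-\vartheta/4)D-6,\qquad \nu'=(1-4/D)(1-\vartheta/4)\nu .$$
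For $0\le\delta\le\vartheta(\nu\wedge1)/16$, define
$$\tau_\delta^2=(1+4/D)(1+\delta),\qquad \theta_\delta=\frac{\vartheta}{8\sqrt A\,(1+\delta)} .$$
Model $\delta$ uses $\tau=\tau_\delta$ and
$$\beta^*_\delta=\theta_\delta\sqrt{A/p}\;v_0,\qquad \Sigma_\delta=\frac pA(\nu-\tau_0^2\delta)\,v_0v_0^T,\qquad \sigma_\delta^2=1-\theta_\delta^2\tau_\delta^2 .$$
Condition (10) holds because $\tau_\delta^2B\le D-2$ and $\tau_0^2(1-1/B)\ge1+1/D$. We also have $\|\beta_\delta^*\|_2\le p^{-1/2}$, $\|\Sigma_\delta\|_2\le\gamma^2$ and $(\Sigma_\delta)_{jj}\le\nu/D_0\le1$.

The blocks $j\ge1$ carry no information about $\delta$. The rest of observation $i$ is equivalent to the pair
$$\big(\sqrt{A/p}\,\langle x_i+w_i,v_0\rangle,\ y_i\big).$$
This pair is distributed as $m_\delta G_i+\mathcal N(0,\Omega-m_\delta m_\delta^T)$, where
$$m_\delta=\binom{\tau_\delta}{\theta_\delta\tau_\delta},\qquad \Omega=\begin{pmatrix}\tau_0^2+\nu&\theta_0\tau_0^2\\ \theta_0\tau_0^2&1\end{pmatrix}\succeq\tfrac12I .$$
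The matrix $\Omega$ does not depend on $\delta$. After whitening, the pair has law $P_{a_\delta}$ with $a_\delta=\Omega^{-1/2}m_\delta$, and $\|a_\delta-a_0\|_2\le C\delta$. By the Sherman–Morrison formula and $\nu\le A$,
$$\frac{\|a_\delta\|_2^2}{1-\|a_\delta\|_2^2}=\frac{\tau_\delta^2}{\nu-\tau_0^2\delta}+\frac{\theta_\delta^2\tau_\delta^2}{1-\theta_\delta^2\tau_\delta^2}\le\frac{(1+4/D)(1+\vartheta/4)}\nu\le\frac1{\nu'} .$$
Thus Lemma 5.1 applies. Together with (4), it gives
$$d_H^2(P_{a_\delta},P_{a_0})\le\frac{C\delta^2}\Lambda,\qquad \Lambda=\exp\Big(\psi(\nu)\big[(1-\vartheta)D-C\sqrt D\big]\Big).$$

Choose $\delta=c\min\{\vartheta(\nu\wedge1),\sqrt{\Lambda/n}\}$. The two laws of the full sample are then within $1/10$ in total variation. Conditioning on an admissible design changes each law by at most $1/10$. The parameters satisfy
$$p\|\beta^*_\delta-\beta_0^*\|_2^2=A(\theta_\delta-\theta_0)^2\ge c\vartheta^2\delta^2 .$$
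Le Cam's bound, applied to the two conditioned priors, proves the theorem. ∎

*The lower bound in Corollary 4.3.* Add the test covariate $x'=\sqrt{p_0}\,v_0$ to both models. Its two noise laws have variance ratio $1-\tau_0^2\delta/\nu$. They are within $1/10$ in total variation if the constant in $\delta$ is small.

The squared difference of the two targets is $(D_0/A)\,p\|\beta_\delta^*-\beta_0^*\|_2^2$, and $D_0/A\ge1-\alpha$. Above the threshold, a small fixed $\vartheta$ gives $\Lambda\ge n$. Then $\delta$ is bounded away from zero, and the claim follows. ∎

**5.1. Proof of Lemma 5.1.** Let $\xi$ be standard Gaussian in $\mathbb R^2$. By Bayes' formula, the density of $P_a$ relative to the law of $\xi$ is
$$L_a(\xi)=\int K_a(g,\xi)\,d\mu(g),\qquad K_a(g,\xi)=\frac{\phi_{1-\|a\|_2^2}(g-\langle a,\xi\rangle)}{\phi(g)} .$$
Let $\partial$ denote differentiation in $a$ along a unit vector $e$. By integrating $\partial\sqrt{L_a}$ along a segment, it suffices to show that
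$$I(a):=\mathbb E\frac{(\partial L_a)^2}{L_a}\lesssim e^{-\psi B}\qquad\text{for }\|a\|_2^2\le\frac1{1+\nu}.$$
In this proof $\psi=\psi(\nu)$, and $\lesssim$ hides a factor $e^{C\psi\sqrt B}$. By (4), such a factor absorbs fixed powers of $B$, $\psi$ and $1+\nu$.

*Case 1: $\nu\le B^{-1/2}$.* Let $\chi_0$ be an even smooth cutoff with values in $[0,1]$, equal to one on $|x|\le\sqrt B-1$ and zero on $|x|\ge\sqrt B$. Choose it with its first two derivatives bounded by $C$. Put $\chi=\chi_0^4$, and let $\mu$ have density $\chi\phi/\Gamma\chi$. The variance condition holds for large $B$, and
$$|\chi'|+|\chi''|\le C\sqrt\chi\;\mathbf1\{|x|>\sqrt B-1\}.$$
Let $G'=\langle a,\xi\rangle+(1-\|a\|_2^2)^{1/2}N$, which is standard normal. Then
$$L_a=\frac{\mathbb E[\chi(G')\mid\xi]}{\Gamma\chi},\qquad \partial L_a=\frac{\mathbb E[\langle e,\xi\rangle\chi'(G')-\langle e,a\rangle\chi''(G')\mid\xi]}{\Gamma\chi}.$$
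The Cauchy–Schwarz inequality gives
$$I(a)\le C\,\mathbb E\big[(1+\langle e,\xi\rangle^2)\mathbf1\{|G'|>\sqrt B-1\}\big]\le CBe^{-(\sqrt B-1)^2/2}.$$
This suffices because $\psi\le\frac12+B^{-1/2}$.

*Case 2: $\nu>B^{-1/2}$.* Apply Lemma A.1 at noise level $\nu_0=(1-1/B)\nu$, with $k=\lfloor B/(4t)\rfloor$. Here $t$, $\lambda$ and $\eta$ refer to $\nu_0$. We have $t\ge cB^{-1/4}$, and (4) gives
$$e^{-2k\eta}=e^{-4tk\psi(\nu_0)}\le e^{-\psi(B-5)} .$$
For large $B$ the hypothesis of Lemma A.1 therefore holds. It provides a law $\mu$ with the required support and
$$\lambda^{2j}\mu(H_j)^2\lesssim\sqrt j\,e^{-\psi B}\qquad(j\ge1). \tag{11}$$
The case $j=2$ gives the variance condition.

Mehler's formula yields $L_a=\sum_j\mu(H_j)h_{j,a}$, where $h_{j,a}=\|a\|_2^jH_j(\langle a,\xi\rangle/\|a\|_2)$. These functions satisfy
$$\mathbb E\,h_{j,a}h_{j',a'}=\mathbf1\{j=j'\}\langle a,a'\rangle^j,$$
so $\mathbb E(\partial h_{j,a})^2\le j^2\|a\|_2^{2j-2}$. Since $\|a\|_2^2/\lambda^2\le1-\frac12B^{-3/2}$, summing (11) gives
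$$\mathbb E(L_a-1)^2+\mathbb E(\partial L_a)^2\lesssim e^{-\psi B}.$$
This bounds the contribution of $\{L_a\ge1/2\}$ to $I(a)$. It also shows that $\mathbb P(L_a<1/2)\lesssim e^{-\psi B}$.

On $\{L_a<1/2\}$, we use $1-\|a\|_2^2\ge\frac12B^{-1/2}$ to obtain
$$\frac{(\partial L_a)^2}{L_a}\le\sup_{g^2\le B}(\partial\log K_a)^2\le CB^2(B+\|\xi\|_2^2)^2 .$$
Split the expectation at $\|\xi\|_2^2=4\psi B$. The probability bound controls the inner part, and the Gaussian tail controls the outer part. Both are $\lesssim e^{-\psi B}$. ∎

## 6. Proof of Theorem 4.2

Since $D\le\ell^2$, Lemma 3.1 and (4) give $\kappa^{-2}\le\exp\{\psi(\nu)(D+C\sqrt D)\}$. To prove (9), it thus suffices to bound the risk by $\ell^C/(n\kappa^2)$. We may assume $\kappa^2\ge1/n$. The loss is always at most 4, so events of probability $O(n^{-2})$ can be discarded. In this section $\lambda$, $t$ and $T$ refer to $\bar\nu$, so $t\ge c/\ell$.

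Put
$$\zeta_i=(c_nx_i,0),\qquad \theta=(\beta^*/c_n,0),\qquad \xi_i^\circ=(c_n(x_i+w_i),N_i).$$
Thus $\xi_i^\circ$ is the unmasked version of $\xi_i$. Let $\mathcal V$ be the span of the $\zeta_i$, with orthogonal projector $P_{\mathcal V}$. Then $\theta\in\mathcal V$, $\|\theta\|_2\le1$ and $pc_n^2\le2A$.

Given the pilot sample, write $\bar{\mathbb E}$ for the expectation of $\widehat{\mathbb E}$. For large $n$,
$$\|\zeta_i\|_2^2\le A+1,\qquad S:=\bar{\mathbb E}\zeta\zeta^T\succeq\Big(1+\ell^{-2}-\frac{\lceil\ell^{22}\rceil(A+1)}n\Big)P_{\mathcal V}\succeq P_{\mathcal V}. \tag{12}$$
Define $V_h,b_\Phi,d_\Phi$ by (7), with $(\bar{\mathbb E},\xi^\circ)$ in place of $(\widehat{\mathbb E},\xi)$.

*The instruments are valid.* Let $\Xi$ be the covariance of $\xi_i^\circ-\zeta_i$, which does not depend on $i$. Gaussian integration by parts gives
$$\bar{\mathbb E}[(\xi^\circ-\zeta)\Phi(\xi^\circ)]=\Xi\,\bar{\mathbb E}\nabla\Phi(\xi^\circ).$$
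Since $\bar{\mathbb E}\xi^\circ\xi^{\circ T}=S+\Xi$, the unknown covariance cancels, as in [5]. Using also the independence of $\varepsilon$, we get
$$b_\Phi=\bar{\mathbb E}\big[\zeta\big(\Phi(\xi^\circ)-\langle\zeta,\bar{\mathbb E}\nabla\Phi\rangle\big)\big]\in\mathcal V,\qquad d_\Phi=\langle b_\Phi,\theta\rangle. \tag{13}$$

*Key lemmas.* The following statements are proved in Sections 6.1–6.3.

**Lemma 6.1.** *With probability $1-O(n^{-2})$, the pilot sample has the following property. For each unit $u\in\mathcal V$ there is $u^\sharp\in\mathcal E$, with last coordinate zero, such that $P_{\mathcal V}u^\sharp=u$ and $\|u^\sharp\|_2^2\le(1-\ell^{-2})^{-1}$.*

**Lemma 6.2.** *On that event, for each unit $u\in\mathcal V$ some dictionary element satisfies $|\langle b_\Phi,u\rangle|\ge\ell^{-C}\kappa\sqrt{V_h}$.*

**Lemma 6.3.** *Given the pilot sample, with probability $1-O(n^{-2})$ every dictionary element satisfies*
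$$\|\hat b_\Phi-b_\Phi\|_2+|\hat d_\Phi-d_\Phi|\le\ell^C\sqrt{V_h/n},\qquad \ell^{-C}V_h\le\widehat V_h\le\ell^CV_h .$$

*Completing the proof of (9).* By (13) and the lemmas, the vectors $b_\Phi/\widehat V_h^{1/2}$ lie in $\mathcal V$. Each unit $u\in\mathcal V$ has inner product at least $\ell^{-C}\kappa$, in absolute value, with one of them.

Choose $r$ of these vectors spanning maximal volume. By Cramer's rule, all the others are combinations of them with coefficients in $[-1,1]$. The matrix of the chosen vectors therefore has $r$-th singular value at least $\sigma_*:=\ell^{-C}\kappa/\sqrt r$.

For any $r$ dictionary elements, let $\mathbf B$ have rows $b_\Phi^T/\widehat V_h^{1/2}$. Lemma 6.3 and (13) give
$$\|\widehat{\mathbf B}-\mathbf B\|_2+\|\hat{\mathbf d}-\mathbf B\theta\|_2\le\delta_n:=\ell^C/\sqrt n .$$
If $\delta_n>\sigma_*/4$, the desired bound is trivial. Otherwise, the elements selected in Step 4 satisfy $s_r(\widehat{\mathbf B})\ge3\sigma_*/4$ and $s_r(\mathbf B)\ge\sigma_*/2$. The rows of $\mathbf B$ then span $\mathcal V$, so $\theta=\mathbf B^Tv$ with $\|v\|_2\le2/\sigma_*$. Hence
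$$\hat\theta-\theta=\widehat{\mathbf B}^\dagger(\hat{\mathbf d}-\widehat{\mathbf B}\theta)-(I-\widehat{\mathbf B}^\dagger\widehat{\mathbf B})(\mathbf B-\widehat{\mathbf B})^Tv$$
has norm at most $4\delta_n/\sigma_*$. Squaring and multiplying by $pc_n^2\le2\ell^2$ proves (9). The bound (8) is proved in Section 6.4. ∎

We will use Bernstein's inequality in Hilbert space [14]. If $W_i$ are independent with $\|W_i\|\le b$, then with probability at least $1-2e^{-x}$,
$$\Big\|\sum_i(W_i-\mathbb EW_i)\Big\|\le C\Big(\sqrt{x\textstyle\sum_i\mathbb E\|W_i\|^2}+bx\Big). \tag{14}$$
Because $\operatorname{tr}\Xi\le3\ell^2$ and $\rho\ge1/\ell$, we have $\|\xi_i\|_2+|y_i|\le\ell^4$ except with probability $Ce^{-c\ell^4}$. We always apply (14) after truncating to this event. All summands grow at most polynomially, so truncation changes their means by $O(n^{-10})$.

**6.1. Proof of Lemma 6.1.** Let $S_1=n^{-1}\sum_{i\le n}\mathbb E\xi_i\xi_i^T$. Since $\mathbb E\xi_i=\zeta_i$, we have $S_1\succeq P_{\mathcal V}$.

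Apply (14) in Frobenius norm, first to the full sample and then to the pilot draws given the sample. With the stated probability, the pilot second moment matrix is within $\ell^C/\sqrt n+C\ell^{8}\sqrt{\ell/\ell^{22}}\le\ell^{-2}$ of $S_1$. The pilot matrix vanishes on $\mathcal E^\perp$, so $\|P_{\mathcal V}v\|_2^2\le\ell^{-2}\|v\|_2^2$ for all $v\perp\mathcal E$. Consequently
$$P_{\mathcal V}P_{\mathcal E}P_{\mathcal V}\succeq(1-\ell^{-2})P_{\mathcal V}.$$
Take $u^\sharp=P_{\mathcal E}(P_{\mathcal V}P_{\mathcal E}P_{\mathcal V})^\dagger u$. Its last coordinate vanishes because $e_{p+1}\in\mathcal E\cap\mathcal V^\perp$. ∎

**6.2. Proof of Lemma 6.2.** We first record bounds on the dictionary. The definition of $M$ gives
$$\tfrac12\min\{\kappa^2e^{x^2/2},1\}\le M(x)\le\min\{\kappa^2e^{x^2/2},1\},\qquad \Gamma M\le C\kappa^2\sqrt\ell .$$
In particular, $V_h,\widehat V_h\ge\kappa^2/2\ge1/(2n)$.

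By Lemma 3.1 and $M'=xM(1-M)$, each $F\in\mathcal F$ and its first two derivatives are bounded by $\ell^C(1+|x|)^4\sqrt{M(x)}$. It follows that $|\Gamma F|\le\ell^C\kappa$. For $x\ge0$,
$$JF(x)=\int_0^\infty(F(x+v)-\Gamma F)\,e^{-xv-v^2/2}\,dv,\qquad M(x+v)\le M(x)e^{xv+v^2/2}.$$
A symmetric formula holds for $x\le0$. Combining these with (5) yields
$$|(JF)^{(j)}(x)|\le\ell^C(1+|x|)^C\sqrt{M(x)},\qquad 0\le j\le3. \tag{15}$$
Thus $b_\Phi$ and $V_h$ are $\ell^C$-Lipschitz in $(h,h')$. Since $\kappa\sqrt{V_h}\ge1/(2n)$, rounding to the $n^{-2}$-net has a negligible effect. We may therefore use arbitrary $h,h'$ in the ball of radius 2 in $\mathcal E$.

*Reduction to a discrepancy.* Fix a unit $u\in\mathcal V$. Put $\tau^2=u^TSu\ge1$ and $G=\langle\zeta,u\rangle/\tau$. The noise in $\langle\xi^\circ,u^\sharp\rangle/\tau$ has variance at most $\bar\nu$. Choose $c_0\in[0,\sqrt{\bar\nu}]$ so that $h=\lambda(u^\sharp/\tau+c_0e_{p+1})$ gives
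$$Y:=\langle\xi^\circ,h\rangle=\lambda G+\mathcal N(0,1-\lambda^2).$$
Then $\|h\|_2\le2$ and $\bar{\mathbb E}Y^2=1$.

Suppose that $Y'=\langle\xi^\circ,h'\rangle$ satisfies $\bar{\mathbb E}YY'=0$. For $\Phi$ as in (6), equations (5), (7) and (13) give
$$\frac\lambda\tau\langle b_\Phi,u\rangle=\langle b_\Phi,h\rangle=\bar{\mathbb E}\big[(Y')^a(F(Y)-\Gamma F)\big]. \tag{16}$$
Let $\Delta$ be the largest absolute value of the right side over $a$, $F$, and such $h'$ in the ball. As $\lambda/\tau\le1$, it suffices to show that $\Delta\ge\ell^{-C}\kappa\sqrt{V_h}$.

If $V_h\ge2\Gamma M$, the choice $F=M$, $a=0$ gives $\Delta\ge V_h/2\ge\kappa\sqrt{V_h}/3$. Otherwise $V_h\le C\kappa^2\sqrt\ell$, and it remains to prove
$$\Delta\ge\ell^{-C}\kappa^2. \tag{17}$$

*Using the bound on the rows.* Let $e\in\mathcal V$ be a unit vector and $U=\langle\xi^\circ,e^\sharp\rangle$. Let $c_2$ be the variance of the noise in $U$, and let $c_1$ be its covariance with the noise in $Y$. Define
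$$Q=(U^2-c_2)f(Y)-2c_1Uf'(Y)+c_1^2f''(Y).$$
Integrating by parts twice gives
$$\mathbb E[Q\mid\zeta]=\langle\zeta,e\rangle^2g(G). \tag{18}$$

Put $c_3=\bar{\mathbb E}UY$ and $Y'=U-c_3Y$. Then $\bar{\mathbb E}YY'=0$ and $Q=\sum_{a=0}^2(Y')^aF_a(Y)$, where
$$F_2=f,\qquad F_1=2c_3xf-2c_1f',\qquad F_0=(c_3^2x^2-c_2)f-2c_1c_3xf'+c_1^2f''.$$
The numbers $|c_j|$ and $\|e^\sharp-c_3h\|_2$ are at most $\ell^C$, and $F_1$ is odd. After rescaling $Y'$, the definition of $\Delta$ gives
$$\big|\bar{\mathbb E}Q-\Gamma F_0-\bar{\mathbb E}(Y')^2\,\Gamma F_2\big|\le\ell^C\kappa^{-2}\Delta. \tag{19}$$

To evaluate the subtracted expression, replace the law of $\zeta$ by $\mathcal N(0,S)$. All second moments are unchanged, and $Y,Y'$ become independent centered Gaussians. The subtracted expression is therefore the mean of $Q$ under this replacement. By (18) and $\Gamma g=1$, it equals
$$e^TSe+\frac{\langle e,Su\rangle^2}{\tau^2}\big(\Gamma(x^2g)-1\big).$$

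Sum (19) over an orthonormal basis of $\mathcal V$. By (12), $\operatorname{tr}S\ge r$ and $\|Su\|_2^2/\tau^2\ge1$. Lemma 3.1 then gives
$$\bar{\mathbb E}\big[\|\zeta\|_2^2\,g(G)\big]\ge r+D+1-\ell^C\kappa^{-2}\Delta=A+2-\ell^C\kappa^{-2}\Delta .$$
On the other hand, $g\ge0$ and $\Gamma f=\Gamma g=1$, so (12) implies
$$\bar{\mathbb E}\big[\|\zeta\|_2^2\,g(G)\big]\le(A+1)\,\bar{\mathbb E}f(Y)\le(A+1)(1+\kappa^{-2}\Delta).$$
These two inequalities imply (17). ∎

**6.3. Proof of Lemma 6.3.** *The masks.* Suppose $\rho<1$, so that $p\ge n$. Given $(\xi^\circ,y)$, the vector $\xi-\xi^\circ$ is centered with independent coordinates. Its covariance is at most $\rho^{-1}c_n^2\|x+w\|_\infty^2I$. Since $\Sigma_{jj}\le1$, this scalar has $L^2$ norm at most $\ell^C(\log p)/p\le\ell^C/n$.

Let $\Psi$ be $M(\langle\xi,h\rangle)$, or a unit linear functional of $\nabla\Phi(\xi)$ or of $(\xi,y)\Phi(\xi)$, or a product of two unit linear functionals of $(\xi,y)$. In each case $\Psi$ depends on $\xi$ through at most three linear forms of norm at most 2. By (15), its second derivatives in these forms are at most $\ell^C(1+\|\xi\|_2+|y|)^C$. Also $\|\xi\|_2\le\ell\|\xi^\circ\|_2$.

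In the Taylor expansion of $\Psi$ at $\xi^\circ$, the linear term has mean zero. Bounding the remainder gives
$$|\bar{\mathbb E}\Psi(\xi,y)-\bar{\mathbb E}\Psi(\xi^\circ,y)|\le\ell^C/n. \tag{20}$$
For $\rho=1$ this is trivial.

*Sampling error.* After truncation, the quantities $M(\langle\xi,h\rangle)$, $\nabla\Phi(\xi)$ and $(\xi,y)\Phi(\xi)$ have norm at most $\ell^C\sqrt{M(\langle\xi,h\rangle)}$. By (20) and $V_h\ge1/(2n)$, their mean squares are at most $\ell^CV_h$.

The dictionary has at most $\exp(\ell^C)$ elements. By (14), (20) and a union bound, all three empirical averages are within $\ell^C\sqrt{V_h/n}$ of their unmasked means, simultaneously over the dictionary. Likewise, the empirical second moment matrix of $(\xi,y)$ is within $\ell^C/\sqrt n$ of its unmasked mean in operator norm.

That mean has norm at most $\ell^C$, and $\|\bar{\mathbb E}\nabla\Phi(\xi^\circ)\|_2\le\ell^C\sqrt{V_h}$ by (15). Substitution into (7) proves the first claim. The second follows from $|\widehat V_h-V_h|\le V_h/2+\ell^C/n$ and $V_h,\widehat V_h\ge1/(2n)$. ∎

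**6.4. Proof of (8).** Use all $n$ rows and omit the auxiliary coordinate. Let $\widehat S=\widehat{\mathbb E}\xi\xi^T$ and $\hat v=\widehat{\mathbb E}\xi y$. By (14) and (20), with probability $1-O(n^{-2})$,
$$\|\widehat S-S\|_2+\|\hat v-S\theta\|_2\le\delta:=2\nu+\ell^C/\sqrt n .$$
We may assume $\delta\le1/2$, since otherwise (8) is trivial.

Let $\widehat P$ project onto the top $r$ eigenvectors of $\widehat S$. By Weyl's inequality, their eigenvalues are at least $1/2$ and all others are at most $\delta$. In rescaled coordinates, the PCR error before projection is
$$(\widehat P\widehat S)^\dagger(\hat v-\widehat S\theta)-(I-\widehat P)SS^\dagger\theta .$$
Each term has norm at most $2\delta$. Squaring and multiplying by $pc_n^2\le2\ell^2$ proves (8). ∎

## 7. Conclusion

Under i.i.d. Gaussian noise, the boundedness and spectral assumptions of [1] allow consistent estimation even when the noise has stronger factors than the signal. With unrestricted noise correlations this is possible up to rank $\frac{2\alpha}{1-\alpha}\log n/\log\log n$, and Corollary 4.2 shows that the constant cannot be improved.

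Three questions remain. Our estimator searches a dictionary of quasi-polynomial size and loses large powers of $\log n$, and we do not know whether its exponent is attainable in polynomial time. Its treatment of missing entries requires $p\ge n$ and $\rho\ge1/\log n$. Finally, the prediction lower bound concerns one test observation. A large test sample with a different design can reveal the noise covariance, so covariate shift may move the threshold.

## Appendix A: Estimates for Hermite Polynomials

We use the following classical facts [8, 18].

- *Mehler's formula.* For complex $|u|<1$,
$$\sum_{j\ge0}u^jH_j(x)H_j(x')=(1-u^2)^{-1/2}\exp\frac{2uxx'-u^2(x^2+x'^2)}{2(1-u^2)}.$$
- *Cramér's inequality.* $H_j(x)^2\le2e^{x^2/2}$.
- *Gauss quadrature.* The $k$-point rule for $\phi$ is symmetric, with nodes $|a_i|\le2\sqrt k$ and positive weights $q_i$. It is exact through degree $2k-1$. By Markov's remainder formula, it does not overestimate any even moment.
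- *Laguerre transform.* $\int e^{i\sqrt v\,x}H_j(x)^2\phi(x)\,dx=e^{-v/2}\mathsf L_j(v)$, where $\mathsf L_j$ is the Laguerre polynomial. These functions of $v$ are orthonormal on $(0,\infty)$.

Fix $\nu>0$, and let $R=e^{-\eta}$. With $\lambda$ and $t$ as in Section 3.1,
$$R^2=\frac{1-t}{1+t},\qquad \lambda^2=(1+t)R,\qquad 1-R\ge\frac t2,\qquad \eta=2t\psi(\nu).$$
For $|w|<1$, Mehler's formula with $x'=0$ gives
$$E_w(x):=(1+w)^{-1/2}\exp\frac{wx^2}{2(1+w)}=\sum_{l\ge0}\alpha_lw^lH_{2l}(x),\qquad \alpha_l^2=4^{-l}\binom{2l}l. \tag{21}$$
Since $TH_j=\lambda^jH_j$, we have $TE_w=E_{\lambda^2w}$.

Define $g_j(x)=H_j(x/\sqrt t)^2\phi_t(x)/\phi(x)$. Mehler's formula on the diagonal gives, for $|u|\le R$,
$$\sum_{j\ge0}u^jg_j=\frac{E_{\lambda^2\omega(u)}}{1-u},\qquad \omega(u)=\frac{u-R^2}{R(1-u)}. \tag{22}$$
Here we used $1+\lambda^2\omega(u)=t(1+u)/(1-u)$. The map $\omega$ sends the disk $|u|\le R$ onto the closed unit disk. Both constructions below rest on (22), which is why their exponents agree.

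### A.1. A nearly Gaussian bounded law

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. If $k\ge1$ and $\delta_k:=C_0\sqrt k\,R^k/t\le1/2$, then some symmetric probability law $\mu$ on $[-2\sqrt{tk},2\sqrt{tk}]$ satisfies*
$$\lambda^{2j}\mu(H_j)^2\le8\sqrt j\,\delta_k^2\qquad\text{for all }j\ge1.$$

*Proof.* Let $\tilde\mu$ put mass $q_i\,\phi(\sqrt t\,a_i)/\phi_t(\sqrt t\,a_i)$ at $\sqrt t\,a_i$. Then $\tilde\mu(g_j)=\sum_iq_iH_j(a_i)^2$, which equals one for $j<k$. For every $j$, Cramér's inequality and the moment property of the quadrature give
$$0\le\tilde\mu(g_j)\le2e^2\sum_iq_i\,e^{(1-1/k)a_i^2/2}\le2e^2\sqrt k .$$
By (22), for $|u|\le R$,
$$\big|\tilde\mu(E_{\lambda^2\omega(u)})-1\big|=\Big|(1-u)\sum_{j\ge k}u^j(\tilde\mu(g_j)-1)\Big|\le\delta_k .$$
Hence $|\tilde\mu(E_w)-1|\le\delta_k$ on the whole disk $|w|\le\lambda^2$. Cauchy's estimate applied to (21) yields
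$$|\tilde\mu(1)-1|\le\delta_k,\qquad \alpha_l\lambda^{2l}|\tilde\mu(H_{2l})|\le\delta_k\quad(l\ge1).$$
Set $\mu=\tilde\mu/\tilde\mu(1)$ and use $\alpha_l^2\ge1/(2\sqrt l)$. Odd coefficients vanish by symmetry. ∎

### A.2. Proof of Lemma 3.1

Let $k$ be the least positive integer with $t(4k-16\sqrt k)\ge D+2$, and put $\kappa=R^k$. Then $\sqrt k\le5+\sqrt{(D+2)/(4t)}$, so $4tk\le D+C\sqrt D$. Since $\kappa^{-2}=e^{4tk\psi(\nu)}$, this proves part 1. It also gives $k\le CD/t$.

*Step 1: the function $g$.* Let $b=\lceil\sqrt k\rceil$ and $Q=(b+1)^{-1/2}\sum_{j=k-b}^kH_j$. Then $\Gamma Q^2=1$. The recurrence $xH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$ gives
$$\Gamma(x^2Q^2)\ge\big(\Gamma(xQ^2)\big)^2\ge4(k-b)\Big(\frac b{b+1}\Big)^2\ge4k-16\sqrt k .$$
Let $P$ be the even part of $Q^2$, and set $g(x)=P(x/\sqrt t)\phi_t(x)/\phi(x)$. Then $g\ge0$, $\Gamma g=1$ and $\Gamma(x^2g)\ge D+2$.

The polynomials $H_0^2,\dots,H_k^2$ form a basis for the even polynomials of degree at most $2k$. Write $P=\sum_{j\le k}d_jH_j^2$, so that $g=\sum_jd_jg_j$. We recover the coefficients by Laguerre inversion, as in homodyne tomography [11]. The Fourier transform of $P\phi$ has modulus at most one, so
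$$|d_j|\le\int_0^\infty e^{-v/2}|\mathsf L_j|\,dv\le C\Big(\int_0^\infty(1+v^2)e^{-v}\mathsf L_j^2\,dv\Big)^{1/2}\le C(j+1).$$
The last step uses the three-term recurrence for $\mathsf L_j$.

*Step 2: inverting the smoothing.* Let $f_j(x)$ be the coefficient of $u^j$ in $E_{\omega(u)}(x)/(1-u)$, which is analytic for $|u|<R$. Each $f_j$ is real and even. Applying $T$ under Cauchy's integral and using (22) gives $Tf_j=g_j$. Hence $f=\sum_{j\le k}d_jf_j$ satisfies $Tf=g$, which proves part 2.

*Step 3: the two bounds.* Direct calculation gives
$$1+\omega=\frac{(1-R)(u+R)}{R(1-u)},\qquad \frac\omega{1+\omega}=\frac{u-R^2}{(1-R)(u+R)}.$$
For $|u|\le Rk/(k+1)$, we have $|1-u|\ge t/2$ and $|1+\omega|\ge t/(4k+4)$. Therefore, for $0\le i\le4$,
$$\Big|\partial_x^i\frac{E_{\omega(u)}(x)}{1-u}\Big|\le(Ck/t)^C(1+|x|)^i\exp\Big(\frac{x^2}2\operatorname{Re}\frac\omega{1+\omega}\Big).$$

The real part is at most $1/2$ because $|\omega|<1$. Cauchy's estimate on $|u|=Rk/(k+1)$ gives, for $j\le k$,
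$$|f_j^{(i)}(x)|\le(Ck/t)^C(1+|x|)^i\,\kappa^{-1}e^{x^2/4}.$$
On $|u|\le R^2$ the real part is nonpositive. Indeed, the image of this disk under $\omega/(1+\omega)$ is a disk symmetric about the real axis whose right endpoint is zero. Cauchy's estimate on $|u|=R^2k/(k+1)$ therefore gives
$$|f_j^{(i)}(x)|\le(Ck/t)^C(1+|x|)^i\,\kappa^{-2}.$$
Summing over $j\le k$ with $|d_j|\le C(j+1)$ proves part 3. ∎
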